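# Mixing Simple and Interval Clauses in Łukasiewicz Abduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abduction in Łukasiewicz logic is known to be easier than in the general case for theories made of simple clauses, and also for cover-free theories made of interval clauses. We ask which interval clauses can be used *together with* simple clauses, and answer this for every finite set of clause patterns. When observations are interval terms or interval clauses, either solution recognition is polynomial and solution existence is $\mathsf{NP}$-complete, or these tasks are $\mathsf{DP}$-complete and $\Sigma^{\mathsf P}_2$-complete, respectively. The outcome depends on the numerical values of the thresholds: the pattern ‘$p\le c$ or $q\le c$’ is on the easy side exactly when $c\ge\frac13$. In particular, combining the two known fragments restores the full complexity of the logic. We also give the classification for observations that are simple clauses. The upper bounds rest on a property of simple clause theories: the thresholds in a minimal set of upper bounds contradicting such a theory add up to at most $1$.

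## 1 Introduction

An abductive explanation of an observation is an assumption that is consistent with a background theory and, together with it, entails the observation (Eiter and Gottlob 1995). When statements have degrees of truth, the theory tends to contain knowledge of two sorts. Some of it is additive: ‘the demand does not exceed the combined load of two lifts’. Some of it concerns thresholds: ‘one of the two lifts is at most a quarter full’. In Łukasiewicz logic Ł, the first statement is a *simple clause* and the second is an *interval clause*.

**Clauses in Łukasiewicz Logic.** Bofill et al. (2019) showed that satisfiability of simple clauses is decidable in linear time. Inoue and Kozhemiachenko (2025) introduced abduction with interval terms as solutions. They proved that solution existence is $\mathsf{NP}$-complete for simple clause theories, $\Sigma^{\mathsf P}_2$-complete for interval clause theories, and $\mathsf{NP}$-complete for the *cover-free* ones among the latter. Probabilistic and modal versions of these fragments were studied by Flaminio, Inoue, and Kozhemiachenko (2026) and by Kozhemiachenko and Sedlár (2026).

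The two $\mathsf{NP}$ bounds have unrelated proofs. One uses linear programming, and the other a translation into Horn logic. Neither covers a theory containing both of the statements above, and we know of no study of such theories.

**Disjunctive Constraints.** Clauses over threshold literals are well understood on their own. Creignou et al. (2008) classified clausal patterns over finite chains, and clauses with two threshold literals are tractable whatever the thresholds are (Chepoi et al. 2010).

The situation is also understood when *all* linear inequalities are available. Disjunctions of one inequality and any number of disequalities are tractable (Jonsson and Bäckström 1998; Koubarakis 2001). Any semilinear relation that is not a conjunction of these causes $\mathsf{NP}$-hardness (Bodirsky, Jonsson, and von Oertzen 2012). We will see that simple clauses tolerate much more.

Our algorithm follows the one for *q-Horn* formulas (Boros, Crama, and Hammer 1990). It is also related to the independence method for disjunctive constraints (Cohen et al. 2000; Broxvall, Jonsson, and Renz 2002). Our hardness proof borrows the graph used to recognise q-Horn formulas (Boros, Hammer, and Sun 1994).

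**Contributions.** For every finite set $\Lambda$ of interval clauses, we determine the complexity of satisfiability, solution recognition, and solution existence for simple clause theories extended with instances of $\Lambda$ (Theorem 1). This is a counterpart, for these theories, of the Boolean classification by Creignou and Zanuttini (2006).

If no clause contains both $p<c$ and $p>c$, the criterion for tractable satisfiability is short (Theorem 2). There must be a $t\in[\frac13,\frac12]$ such that, when each clause is evaluated with all variables equal to $t$ and again with all variables equal to $1-t$, it has at most two false literals in total. It follows that the simple clause fragment has infinitely many tractable extensions, any two of which are $\mathsf{NP}$-hard together.

**Plan of the Paper.** Section 2 fixes the notation and Section 3 states the classification. Section 4 describes minimal conflicts with simple clause theories. Sections 5 and 6 prove the classification for satisfiability and for abduction. Section 7 concludes.

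## 2 Łukasiewicz Logic and Abduction

We use the language of Inoue and Kozhemiachenko (2025). A *valuation* $v$ maps variables to $[0,1]$ and is extended by
$$v(\neg\phi)=1-v(\phi),\quad v(\phi\oplus\chi)=\min(1,v(\phi)+v(\chi)),\quad v(\phi\odot\chi)=\max(0,v(\phi)+v(\chi)-1).$$
It *satisfies* $\phi$, or is a *model* of $\phi$, if $v(\phi)=1$. We write $\Gamma\models\chi$ if all models of $\Gamma$ satisfy $\chi$.

**Definition 1 (Literals, clauses, and terms).**

- A *simple literal* $l$ is $p$ or $\neg p$. Its complement is $\bar l$.
- An *interval literal* is $p\le c$, $p<c$, $p\ge c$, or $p>c$, with a rational $c\in[0,1]$ written in binary. It has value $1$ if the comparison holds and $0$ otherwise.
- A *simple (interval) clause* joins simple (interval) literals by $\oplus$. A *simple (interval) term* joins them by $\odot$.
- A *simple clause theory* is a finite set of simple clauses and interval terms.

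Literals may be repeated, and the empty term is true.

A simple clause $l_1\oplus\dots\oplus l_k$ thus expresses $l_1+\dots+l_k\ge1$.

**Convention 1.** For rational $d\in[0,1]$, we allow $l_1+\dots+l_k\ge d$ in simple clause theories. It abbreviates the clause $l_1\oplus\dots\oplus l_k\oplus e$ together with $e\le1-d$, where $e$ is fresh.

**Convention 2.** We write $p\ge c$ as $\neg p\le1-c$, and $p>c$ as $\neg p<1-c$. Every interval literal that is neither valid nor unsatisfiable then becomes a *bound*:
$$l\le c\quad(0\le c<1)\qquad\text{or}\qquad l<c\quad(0<c\le1).$$
We write $l\lhd c$ for either form and call $c$ its *level*. A number $a$ *obeys* the bound if $a\lhd c$.

**Definition 2 (Abduction).** An *abduction problem* $\langle\Gamma,\chi,\mathsf H\rangle$ consists of a finite theory, an observation, and a finite set of interval literals called hypotheses. A *solution* is a term $\tau$ over $\mathsf H$ such that $\Gamma\cup\{\tau\}$ is satisfiable and entails $\chi$. *Recognition* asks whether a given term is a solution. *Existence* asks whether there is a solution.

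We consider the same four forms of observations as Inoue and Kozhemiachenko, in two groups. Interval terms, interval clauses, and simple terms are *interval observations*. Simple clauses are *additive observations*.

**Proposition 1** (Inoue and Kozhemiachenko 2025, Proposition 2 and Theorems 1, 5, and 10). *For arbitrary formulas with interval literals, satisfiability is in $\mathsf{NP}$, entailment is in $\mathsf{coNP}$, recognition is in $\mathsf{DP}$, and existence is in $\Sigma^{\mathsf P}_2$. Existence is $\mathsf{NP}$-hard for simple clause theories with a variable as the observation.*

We also use Fourier–Motzkin elimination and the polynomial solvability of systems of strict and non-strict linear inequalities (Schrijver 1986).

## 3 Mixed Theories

An interval clause is *reduced* if it is not valid and consists of bounds on pairwise distinct simple literals. Every interval clause that is neither valid nor unsatisfiable is equivalent to a reduced one.

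**Definition 3 (Mixed theories).** A *language* $\Lambda$ is a finite set of reduced interval clauses. A *$\Lambda$-theory* is a simple clause theory together with finitely many *instances* of clauses in $\Lambda$, obtained by substituting variables for variables.

**Example 1.** Let $p$ and $q$ be the loads of two lifts, and let $d$ be the demand. The statements from the introduction form the theory
$$\Gamma=\{\neg d\oplus p\oplus q,\ (p\le\tfrac14)\oplus(q\le\tfrac14)\}.$$
The observation $(p\ge\frac12)\oplus(q\ge\frac12)$ is explained by $d\ge\frac34$, and both formulas of $\Gamma$ are needed for this. The models of $\Gamma$ do not form a convex set.

A pair of bounds such as $(p<c)\oplus(p>c)$ excludes only one value. Such bounds behave differently from the rest, so we keep track of them.

**Definition 4 (Types).** A bound in a reduced clause $C$ is

- *closed* if it has the form $l\le c$;
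- *thin* if it has the form $l<c$, and either $c=1$ or $C$ also contains $\bar l<1-c$;
- *open* otherwise.

Its *type* consists of its level and its kind (closed, thin, or open). Bounds in an instance of $C$ inherit their types from $C$.

We will use two properties of a reduced clause $C$.

- **(T1)** If $l<c$ is thin in $C$ or in an instance of $C$, then every $v$ with $v(l)\ne c$ satisfies that clause.
- **(T2)** Some $v$ falsifies $C$ and has $v(l)>c$ for every non-thin bound $l\lhd c$ of $C$.

The first is immediate. For the second, the values of a variable that falsify its bounds form a non-empty interval. This interval is a single point only if those bounds are thin. Take the midpoint of each interval.

**Definition 5 (Clashes and admissible languages).** A *clash* is a non-empty finite multiset of types, with levels adding up to $s$, such that one of the following holds:

- no type is thin, and either $s<1$, or $s=1$ and some type is open;
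- exactly one type is thin, all others are closed, and $s\le1$.

A language $\Lambda$ is *admissible* if its types can be given weights $w\in\{0,\frac12,1\}$ so that

- **(W1)** $\sum_{\lambda\in C}w(\lambda)\le1$ for every $C\in\Lambda$, where a bound has the weight of its type;
- **(W2)** $\sum_{\alpha\in K}(1-w(\alpha))\le1$ for every clash $K$ formed from types of $\Lambda$.

It is *essentially convex* if each of its clauses has at most one non-thin bound.

Strict bounds have positive levels, so non-empty sub-multisets of clashes are clashes. Essentially convex languages are admissible: give weight $0$ to thin types and $1$ to the others.

**Theorem 1.** *For every fixed language $\Lambda$, the complexity of satisfiability, recognition, and existence for $\Lambda$-theories is as shown in Table 1.*

| | essentially convex | admissible, not essentially convex | not admissible |
|---|---|---|---|
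| Satisfiability | in $\mathsf P$ | in $\mathsf P$ | $\mathsf{NP}$ |
| Recognition, interval observations | in $\mathsf P$ | in $\mathsf P$ | $\mathsf{DP}$ |
| Existence, interval observations | $\mathsf{NP}$ | $\mathsf{NP}$ | $\Sigma^{\mathsf P}_2$ |
| Recognition, additive observations | in $\mathsf P$ | $\mathsf{coNP}$ | $\mathsf{DP}$ |
| Existence, additive observations | $\mathsf{NP}$ | $\Sigma^{\mathsf P}_2$ | $\Sigma^{\mathsf P}_2$ |

*Table 1: Reasoning with $\Lambda$-theories. Entries without ‘in’ denote completeness.*

The theorem combines Theorems 4–7 below. Before proving them, we make admissibility explicit. Let $f_C(x)$ be the number of bounds of $C$ that are false when every variable has value $x$.

**Theorem 2.** *Suppose that no clause of $\Lambda$ contains both $p<c$ and $p>c$. Then $\Lambda$ is admissible iff there is $t\in[\frac13,\frac12]$ such that*
$$f_C(t)+f_C(1-t)\le2\quad\text{for all }C\in\Lambda.\tag{1}$$

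*Proof.* For $t\in[\frac13,\frac12]$, let $w_t(\alpha)$ be $0$ if $1-t$ obeys $\alpha$, be $1$ if $t$ does not obey $\alpha$, and be $\frac12$ otherwise. Condition (1) is exactly (W1) for $w_t$.

We show that $w_t$ always satisfies (W2). To each member of a clash assign the number $1-t$, $t$, or $0$, according to whether its weight is $0$, $\frac12$, or $1$. These numbers obey their types, so their sum is below $1$. If (W2) failed, there would be either three numbers that are at least $t$, or one equal to $1-t$ and another at least $t$. In both cases the sum would be at least $1$.

Conversely, let $w$ satisfy (W1) and (W2). It suffices to find $t$ with $w_t\le w$. Types of level $1$ have $w_t=0$ for every $t$, so consider only the other types, none of which is thin. For $\alpha$ with comparison $\lhd c$, define the rays
$$I_\alpha=\{t\in\mathbb R\mid t\lhd c\}\ \text{ if }w(\alpha)\le\tfrac12,\qquad J_\alpha=\{t\in\mathbb R\mid 1-t\lhd c\}\ \text{ if }w(\alpha)=0.$$
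Let $w(\alpha)\le\frac12$ and $w(\beta)=0$. By (W2), none of $\{\alpha,\alpha,\alpha\}$, $\{\beta,\beta\}$, $\{\alpha,\beta\}$ is a clash. These three facts give, respectively, $\frac13\in I_\alpha$, $\frac12\in J_\beta$, and $I_\alpha\cap J_\beta\neq\varnothing$. Hence the rays and $[\frac13,\frac12]$ are finitely many pairwise intersecting intervals. They have a common point $t$, and $w_t\le w$. ∎

**Example 2.** For $c<1$, the language $\{(p\le c)\oplus(q\le c)\}$ is admissible iff $c\ge\frac13$. So the interval clause in Example 1 is on the hard side. Its instances can be written as $(p>\frac14)\odot(q>\frac14)\to\bot$, and no two of these literals on one variable cover $[0,1]$. Every set of such instances is therefore cover-free in the sense of Inoue and Kozhemiachenko (2025). Thus the union of their two easy fragments is as hard as the full logic.

**Example 3.** For rational $t\in[\frac13,\frac12)$, let $\Lambda_t$ consist of
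$$(p\le t)\oplus(q\le t)\quad\text{and}\quad(p\le1-t)\oplus(q\le1-t)\oplus(r\le1-t).$$
It satisfies (1) at $t$ and at no other point of $[\frac13,\frac12]$. Hence each $\Lambda_t$ is admissible, while $\Lambda_t\cup\Lambda_{t'}$ is not admissible for $t\ne t'$.

## 4 Conflicts with Simple Clause Theories

We first show that eliminating variables from a simple clause theory yields only inequalities of a special form. A *covering inequality* is
$$\textstyle\sum_j n_jl_j\ge d\ \text{ with }d\le1,\qquad\text{or}\qquad\sum_j n_jl_j>d\ \text{ with }d<1,$$
where the $n_j$ are positive integers and the $l_j$ are simple literals on distinct variables. The sum may be empty. Such an inequality holds whenever its left-hand side is at least $1$.

**Proposition 2.** *The projection of the set of models of a simple clause theory onto any of its variables is defined, within the unit cube, by finitely many covering inequalities.*

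*Proof.* Replacing $p+\neg p$ by $1$ and moving it to the right only lowers the right-hand side. So we need not check that variables are distinct. Simple clauses, interval literals, and the range conditions $p\ge0$ and $\neg p\ge0$ are all expressed by covering inequalities.

A Fourier–Motzkin step for $p$ keeps the inequalities without $p$. It combines each pair $np+A\ge d$ and $m(\neg p)+B\ge e$ into
$$mA+nB\ \ge\ md+ne-mn,$$
which is strict if one of the premises is strict. Now
$$md+ne-mn\ \le\ m+n-mn\ =\ 1-(m-1)(n-1)\ \le\ 1,$$
and the first comparison is strict if one of the premises is. So the result is again a covering inequality. ∎

**Theorem 3.** *Let $\Delta$ be a simple clause theory, and let $l_1\lhd_1c_1,\dots,l_k\lhd_kc_k$ be bounds, $k\ge1$. Suppose that they are jointly unsatisfiable with $\Delta$, but become satisfiable with $\Delta$ when any one of them is deleted. Then $\sum_ic_i\le1$. If none of them is strict, then $\sum_ic_i<1$.*

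*Proof.* Otherwise, there are $a_i\in[0,1]$ with $a_i\lhd_ic_i$ and $\sum_ia_i\ge1$. Let $v_j$ be a model of $\Delta$ and of all bounds except the $j$th. Replacing $a_i$ by the maximum of $a_i$ and the values $v_j(l_i)$ for $j\ne i$, we may assume that $v_j(l_i)\le a_i$ whenever $j\ne i$.

Add to $\Delta$ the clauses $\bar l_i\oplus y_i$ with fresh $y_i$. They say that $l_i\le y_i$. Let $U$ be the projection of the models onto $y_1,\dots,y_k$. The point $a=(a_1,\dots,a_k)$ is not in $U$, since the bounds are unsatisfiable with $\Delta$. By Proposition 2, it violates a covering inequality $G$ that holds on $U$.

Raising the $j$th coordinate of $a$ to $1$ gives a point of $U$, as $v_j$ shows. This change must increase the left-hand side of $G$, so $y_j$ occurs unnegated in $G$. As this holds for every $j$, the left-hand side of $G$ at $a$ is at least $\sum_ja_j\ge1$. Thus $a$ satisfies $G$, a contradiction. ∎

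**Remark 1.** Theorem 3 also restricts explanations. Let $\tau$ be a solution for a simple clause theory and the observation $q\ge d$ with $d>0$, and suppose that no literal can be deleted from $\tau$. Applying the theorem to the literals of $\tau$ and $q<d$ shows that the levels in $\tau$ add up to at most $1-d$. For $d=1$, such a solution uses only hypotheses of the forms $p\ge1$ and $p\le0$.

## 5 Satisfiability of Mixed Theories

### 5.1 Admissible Languages

Let $\Gamma$ consist of a simple clause theory $\Delta$ and instances $C_1,\dots,C_m$ of clauses in $\Lambda$. We work with *occurrences* of bounds in the $C_j$.

**Definition 6 (Coherence).** A set $S$ of occurrences is *coherent* if

1. $\Delta$ is satisfiable together with all closed and open members of $S$;
2. for each thin $\mu\in S$, $\Delta$ is satisfiable together with $\mu$ and all closed members of $S$.

Subsets of coherent sets are coherent, and coherence can be tested in polynomial time by linear programming.

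**Proposition 3.**

1. *$\Gamma$ is satisfiable iff some coherent set meets every $C_j$.*
2. *If $\Delta$ is satisfiable, the types of the members of a minimal incoherent set form a clash.*

*Proof.* For Item 1, the occurrences true in a model of $\Gamma$ form a suitable set. Conversely, let $S$ be coherent and meet every $C_j$. Let $v_0$ witness the first condition of Definition 6, and let $v_\mu$ witness the second for each thin $\mu\in S$. All convex combinations $v$ of these valuations satisfy $\Delta$ and the closed members of $S$.

Consider the simplex of coefficients of these combinations. The open members of $S$ hold in a neighbourhood of the vertex for $v_0$. For a thin $\mu=(l<c)$, the affine equation $v(l)=c$ fails at the vertex for $v_\mu$, so its solutions are nowhere dense. Hence some $v$ satisfies the open members and none of these finitely many equations. By (T1), $v$ is a model of $\Gamma$.

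For Item 2, let $S$ be minimal incoherent. It is non-empty, since $\Delta$ is satisfiable. If it violates the first condition, then by minimality it has no thin member. If it violates the second, then it has one thin member and all others are closed. In both cases $S$ is unsatisfiable with $\Delta$, while its proper subsets are satisfiable with $\Delta$. Theorem 3 gives the claim. ∎

**Theorem 4.** *If $\Lambda$ is admissible, satisfiability of $\Lambda$-theories is decidable in polynomial time.*

*Proof.* Fix weights satisfying (W1) and (W2). Reject if $\Delta$ is unsatisfiable. Otherwise, we maintain a set $B$ of occurrences, initially empty. An occurrence $\lambda$ is *blocked* if $B\cup\{\lambda\}$ is incoherent. A clause is *active* if all its occurrences of weight $0$ are blocked.

While some active clause has an occurrence of weight $1$ outside $B$, add that occurrence to $B$. By (W1), the other occurrences in this clause have weight $0$, so they are blocked. By induction, every coherent set that meets all clauses contains $B$. Reject if the final $B$ is incoherent.

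Now form a 2-CNF whose variables are the occurrences of weight $\frac12$. It contains:

- for each active clause without an occurrence of weight $1$, the disjunction of its occurrences of weight $\frac12$ (there are at most two, and possibly none);
- the clause $\neg\lambda\vee\neg\mu$ whenever $B\cup\{\lambda,\mu\}$ is incoherent, where $\lambda=\mu$ is allowed.

Accept iff this 2-CNF is satisfiable. The procedure takes polynomial time.

A coherent set that meets all clauses contains $B$ and no blocked occurrence. Its members of weight $\frac12$ therefore give a model of the 2-CNF.

Conversely, let $A$ be the set of true variables in a model of the 2-CNF. Let $S$ consist of $B$, $A$, and all unblocked occurrences of weight $0$. Then $S$ meets every clause. Suppose it has a minimal incoherent subset $M$. Proposition 3 and (W2) give
$$\textstyle\sum_{\lambda\in M}(1-w(\lambda))\le1.\tag{2}$$
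So $M\setminus B$ is empty, or is one unblocked occurrence of weight $0$, or consists of at most two members of $A$. In each case $B\cup M$ is coherent, a contradiction. Thus $S$ is coherent, and $\Gamma$ is satisfiable. ∎

### 5.2 Inadmissible Languages

We simulate classical logic in two steps. The first is purely Boolean.

A *signed type* $\sigma$ is $+\alpha$ or $-\alpha$ for a type $\alpha$ of $\Lambda$, and $\bar\sigma$ has the opposite sign. A non-empty multiset of signed types is *permitted* in two cases:

- all signs are $+$, and the types form a sub-multiset of the types of one clause of $\Lambda$;
- all signs are $-$, and the types form a clash.

Non-empty sub-multisets of permitted multisets are permitted. In a *typed CNF*, each Boolean variable $x$ has a type $\alpha$, the literals $x$ and $\neg x$ have signed types $+\alpha$ and $-\alpha$, and each clause has at most three literals, whose signed types form a permitted multiset.

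**Proposition 4.** *Let $\Lambda$ be inadmissible. From a CNF $F$, one can compute in polynomial time a typed CNF whose models, restricted to the variables of $F$, are exactly the models of $F$.*

*Proof.* Draw an arc $\sigma\to\rho$ whenever $\{\bar\sigma,\rho\}$ is permitted. Order the strongly connected components linearly so that no arc goes backwards. Put $w(\sigma)=1$, $\frac12$, or $0$ according to whether the component of $\sigma$ precedes, equals, or follows that of $\bar\sigma$. Then $w(\bar\sigma)=1-w(\sigma)$.

If $\{\sigma,\rho\}$ is permitted and $w(\sigma)=1$, then $w(\rho)=0$. Indeed, the arcs $\bar\rho\to\sigma$ and $\bar\sigma\to\rho$ place $\bar\rho$ strictly before $\rho$.

The weights $\alpha\mapsto w(+\alpha)$ violate (W1) or (W2), so some permitted multiset has total weight above $1$. By the previous paragraph, it has no member of weight $1$. It therefore contains a permitted triple $\{\sigma_1,\sigma_2,\sigma_3\}$ of members of weight $\frac12$. Each $\sigma_i$ lies in the component of $\bar\sigma_i$, and $\bar\sigma_i\to\sigma_j$ for $i\ne j$. Thus one component $Q$ contains all $\sigma_i$ and all $\bar\sigma_i$.

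Let $k,k'$ be Boolean literals with signed types in $Q$. As $Q$ has at least two vertices, there is a walk of positive length from the signed type of $k$ to that of $k'$. Taking literals on fresh variables for its inner vertices gives a chain of implications from $k$ to $k'$. Each implication is a permitted binary clause. The chain can be satisfied by a choice of the fresh variables iff $k\to k'$ holds.

By the usual introduction of auxiliary variables, we may assume that each clause of $F$ has three literals, not necessarily distinct. Give all variables of $F$ the type underlying $\sigma_1$. Replace each clause $k_1\vee k_2\vee k_3$ by a clause $z_1\vee z_2\vee z_3$, where $z_i$ is a literal of signed type $\sigma_i$ on a fresh variable, and add chains expressing $z_i\to k_i$. ∎

For the second step, we need valuations that only just satisfy one bound of a clause. Given $\gamma>0$ and a bound of level $c$, write $c^+=c$ if the bound is thin and $c^+=c+\gamma$ otherwise. A valuation with $v(l)\ge c^+$ falsifies the bound $l\lhd c$.

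**Proposition 5.** *For every $\Lambda$, there is a rational $\gamma_0\in(0,\frac12]$ such that the following holds whenever $0<\eta\le\gamma\le\gamma_0$. All numbers $c^+$ are at most $1$, and every bound $l\lhd c$ of every $C\in\Lambda$ has a* witness*, that is, a valuation $v$ such that*

- *$v(l)=c$ if the bound is closed, and $v(l)=c-\eta$ otherwise;*
- *$v(l')\ge d^+$ for every other bound $l'\lhd' d$ of $C$.*

*Proof.* For each clause, take the valuation from (T2). Choose $\gamma_0$ below all its differences $v(l)-c$ for non-thin bounds and below the levels of all strict bounds. To obtain a witness, lower the value of $l$ as required. The only other simple literal affected is $\bar l$, and its value does not decrease. ∎

**Theorem 5.** *Let $\Lambda$ be inadmissible. From a CNF $F$, one can compute in polynomial time a $\Lambda$-theory $\Gamma_F$ and variables $g_x$ such that, for every set $X$ of variables of $F$,*
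$$\Gamma_F\cup\{g_x\le0\mid x\in X\}\text{ is satisfiable}\iff F\text{ has a model in which all of }X\text{ is false.}$$
*In particular, satisfiability of $\Lambda$-theories is $\mathsf{NP}$-complete.*

*Proof.* By Proposition 4, we may assume that $F$ is typed. Choose a positive rational $\gamma\le\gamma_0$ such that $s+\gamma\le1$ whenever $s$ is the total level of a clash of at most three closed types of $\Lambda$. Put $\eta=\gamma/2$. The theory $\Gamma_F$ has three parts.

1. For each positive clause $x_1\vee\dots\vee x_k$, take a copy, on fresh variables, of a clause of $\Lambda$ that has $k$ distinct bounds with the types of $x_1,\dots,x_k$. Call the $i$th of these bounds a *port of $x_i$*. Add the copy and the negations of its remaining bounds.
2. For each negative clause $\neg x_1\vee\dots\vee\neg x_k$ and each choice of ports $l_i\lhd_ic_i$ of the $x_i$, let $s=\sum_ic_i$. Add $\sum_il_i\ge s+\gamma$ if all these ports are closed, and $\sum_il_i\ge s$ otherwise.
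3. For each port $l\lhd c$ of a variable $x$, add $l+g_x\ge c^+$.

All right-hand sides lie in $[0,1]$, so Convention 1 applies. Since $k\le3$, the construction is polynomial.

Let $v$ satisfy $\Gamma_F$ and have $v(g_x)=0$ for $x\in X$. Make a Boolean variable true iff $v$ satisfies one of its ports. Part 1 ensures that positive clauses hold. An inequality in Part 2 fails if all its ports are true, so negative clauses hold. By Part 3, all variables in $X$ are false.

Conversely, take a model of $F$ in which all of $X$ is false, and let $g_x$ be the truth value of $x$. In each copy from Part 1, *select* one port of a true variable and use its witness on the variables of that copy. Part 1 is then satisfied. So is Part 3, because ports of false variables are not selected.

Every inequality in Part 2 involves an unselected port. A closed port always has $l_i\ge c_i$, and any port has $l_i\ge c_i-\eta$. There are three cases.

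- All ports are closed. The unselected one has $l_i\ge c_i+\gamma$, so the sum is at least $s+\gamma$.
- Some port is strict, and some unselected port is not thin. The sum is at least $s+\gamma-2\eta=s$.
- Some unselected port is thin. It has $l_i\ge c_i$, and all other ports are closed by the definition of a clash. The sum is at least $s$.

Thus Part 2 holds as well. The last claim follows by taking $X=\varnothing$ and using Proposition 1. ∎

## 6 Abduction with Mixed Theories

We reduce from three standard problems on 3-CNFs. Unsatisfiability is $\mathsf{coNP}$-complete. Deciding whether $F_1$ is satisfiable and $F_2$ is unsatisfiable is $\mathsf{DP}$-complete. Deciding $\exists\vec x\,\forall\vec y\,\neg F$ is $\Sigma^{\mathsf P}_2$-complete.

### 6.1 Interval Observations

**Theorem 6.** *Consider $\Lambda$-theories with interval observations. If $\Lambda$ is admissible, recognition is in $\mathsf P$ and existence is $\mathsf{NP}$-complete. Otherwise, they are $\mathsf{DP}$-complete and $\Sigma^{\mathsf P}_2$-complete, respectively, even when the observation is one interval literal.*

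*Proof.* A term is entailed iff each of its literals is, and a simple literal $l$ is unsatisfied iff $l<1$. The negation of an interval clause is an interval term. So recognition amounts to polynomially many satisfiability tests on $\Lambda$-theories. The admissible case follows from Theorem 4 and Proposition 1.

Let $\Lambda$ be inadmissible. The upper bounds are in Proposition 1. For a CNF $F$ and a fresh variable $q$, let $F^q$ result from adding $q$ to each clause. We use the observation $g_q>0$, whose negation is $g_q\le0$.

For recognition, let $F_1$ and $F_2$ have disjoint variables, and apply Theorem 5 to $F_1\wedge F_2^q$. The empty term is a solution iff $F_1$ is satisfiable and $F_2$ is not.

For existence, take $\exists\vec x\,\forall\vec y\,\neg F$ and apply Theorem 5 to $F^q\wedge\bigwedge_i(x_i\leftrightarrow\neg x_i')$, with fresh $x_i'$. The hypotheses are all $g_{x_i}\le0$ and $g_{x'_i}\le0$. Since $q$ can be made true, the consistent terms correspond exactly to the partial assignments to $\vec x$. Such a term entails the observation iff the assignment has no extension satisfying $F$. So a solution exists iff $\exists\vec x\,\forall\vec y\,\neg F$ holds. ∎

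### 6.2 Additive Observations

The failure of a simple clause puts an upper bound on a sum. Proposition 2 does not extend to such constraints, and most admissible languages become hard.

**Theorem 7.** *Consider $\Lambda$-theories with additive observations. If $\Lambda$ is essentially convex, recognition is in $\mathsf P$ and existence is $\mathsf{NP}$-complete. Otherwise, existence is $\Sigma^{\mathsf P}_2$-complete, and recognition is $\mathsf{coNP}$-complete for admissible $\Lambda$ and $\mathsf{DP}$-complete for inadmissible $\Lambda$.*

*Proof.* A theory entails $\bigoplus_il_i$ iff it is unsatisfiable with $\sum_il_i<1$. If $\Lambda$ is essentially convex, every constraint in this test is a disjunction of disequalities and at most one linear inequality. Satisfiability of such constraints over the reals is polynomial (Jonsson and Bäckström 1998). With Proposition 1, this proves the first claim.

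Now let $C\in\Lambda$ have two non-thin bounds $l_1\lhd_1c_1$ and $l_2\lhd_2c_2$. The upper bounds follow from Proposition 1 and Theorem 4.

Take a 3-CNF $F(\vec x,\vec y)$ with $n$ variables and $m$ clauses, and put $N=n+2m$. We use the standard graph for Vertex Cover (Garey and Johnson 1979). It has an edge $\{z,\neg z\}$ for each variable and a triangle for each clause, whose corners are joined to the respective literals of the clause. A vertex cover of size at most $N$ contains exactly one of $z$ and $\neg z$. A set of literals lies in such a cover iff it extends to a model of $F$.

Put $\gamma=\min(\gamma_0,\frac1{N+1})$ and $\eta=\frac\gamma{N+1}$. Introduce variables $r_a$ for the vertices $a$, variables $p_i$ for the $x_i$, and one more variable $e$. The theory has three parts.

1. For each edge $\{a,b\}$, take a fresh copy of $C$ and negate its bounds other than the two chosen ones. For this copy, add $l_1+r_a\ge c_1+\gamma$ and $l_2+r_b\ge c_2+\gamma$.
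2. For each $x_i$, add $r_{x_i}+\neg p_i\ge\gamma$ and $r_{\neg x_i}+p_i\ge\gamma$.
3. Add the interval term fixing $e=1-(N+1)\gamma$.

The hypotheses are all $p_i\ge1$ and $p_i\le0$, read as $x_i$ and $\neg x_i$. The observation is $e\oplus\bigoplus_ar_a$. In a model of the theory, it fails iff $\sum_ar_a<(N+1)\gamma$.

Setting all $r_a=1$ and using witnesses in the copies of $C$ satisfies Parts 1 and 2 for any values of the $p_i$. So the consistent terms are exactly the partial assignments to $\vec x$. We claim that such a term $\tau$ fails to entail the observation iff its literals lie in a vertex cover of size at most $N$.

Given a countermodel, let $V=\{a\mid r_a\ge\gamma\}$. It is a cover by Part 1, it contains the literals of $\tau$ by Part 2, and $|V|\le N$.

Conversely, given such a cover $V$, put $r_a=\gamma+\eta$ on $V$ and $r_a=0$ elsewhere. Put $p_i=1$ if $x_i\in V$, and $p_i=0$ otherwise. For each edge, use the witness of a chosen bound whose endpoint lies in $V$. With $e$ as prescribed, this satisfies the theory and $\tau$, while $\sum_ar_a\le N(\gamma+\eta)<(N+1)\gamma$.

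Hence a solution exists iff $\exists\vec x\,\forall\vec y\,\neg F$ holds, and the empty term is a solution iff $F$ is unsatisfiable. If $\Lambda$ is inadmissible, adding $\Gamma_{F_1}$ from Theorem 5 on disjoint variables gives $\mathsf{DP}$-hardness. ∎

This completes the proof of Theorem 1.

**Remark 2.** A hypothesis is *relevant* if it occurs in some solution and *necessary* if it occurs in all. In every case of Table 1, relevance and non-necessity have the complexity of existence. For membership, guess a solution. For hardness, add a hypothesis on a fresh variable. It is relevant iff it is not necessary iff the original problem has a solution.

### 6.3 Beyond Clauses

A *closed interval formula* is built from literals $p\le c$ and $p\ge c$ with $\odot$ and $\oplus$. These formulas define the finite unions of closed rational boxes, where a *box* is a product of intervals. A *prime clause* of a satisfiable such formula $\phi$ is a reduced clause whose falsifying valuations form a maximal box of non-models of $\phi$.

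**Theorem 8.** *Let $\Phi$ be a finite set of satisfiable closed interval formulas, and let $\Lambda$ be the set of their prime clauses. Then $\Lambda$ is finite and has only closed bounds. Table 1, read for this $\Lambda$, holds for simple clause theories extended with instances of $\Phi$.*

*Proof.* The constants of $\phi\in\Phi$, together with $0$ and $1$, divide $[0,1]$ into points and open intervals. Their products are *cells*, and $\phi$ is constant on each cell. A box of non-models can be enlarged to the union of the cells it meets. So there are finitely many maximal boxes of non-models, they are unions of cells, and $\phi$ is equivalent to the conjunction of its prime clauses. Replacing formulas by their prime clauses gives the upper bounds.

Suppose that a simple literal $l$ has a least value $c>0$ on a maximal box. Consider a cell in which $l$ lies just below $c$ and the other variables range within the box. Its closure meets the box. Since the models of $\phi$ form a closed set, this cell consists of non-models. So the box can be enlarged, a contradiction. Thus all bounds of prime clauses are closed.

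Let $l\le c$ belong to a prime clause $C$ of $\phi$. By maximality, $\phi$ has a model in which $l=c$ and all other variables range within the box of $C$. This model falsifies every other bound of $C$. That includes a bound $\bar l\le d$, since $c<1-d$. For small enough $\gamma_0$, it is therefore a witness in the sense of Proposition 5.

In the reductions of Theorems 5 and 7, replace each copy of $C$ by the corresponding copy of $\phi$. One direction of each proof uses only that the copy of $C$ is satisfied, and $\phi$ entails $C$. The other direction uses only witnesses, which now satisfy $\phi$. So the lower bounds carry over. ∎

## 7 Conclusion and Discussion

We classified all extensions of simple clause abduction by finitely many interval clauses or closed interval formulas. Simple clauses express only covering inequalities, even with auxiliary variables, and this limits the ways in which they can make thresholds incompatible. In particular, three bounds that all allow the value $\frac13$ never belong to one minimal conflict. This is the source of the constant in Theorem 2.

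Several questions are left. We treated arbitrary solutions and did not classify the tasks for entailment-minimal or theory-minimal ones. Theorem 8 excludes strict literals, because prime clauses can then lack witnesses: a closed square with one corner removed is an example. Finally, one may add arbitrary Ł-formulas in place of interval clauses. These can express inequalities such as $2p\le q$, for which Proposition 2 fails.
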